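\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,mathtools,thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage[nameinlink,capitalize]{cleveref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Leak}{\mathsf{Leak}}
\newcommand{\Twirl}{\mathsf{Twirl}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\bra{\langle}{|}
\DeclarePairedDelimiter\ket{|}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
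\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Hamiltonian Locality Testing via Encoded Postselection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deciding whether a Hamiltonian is $k$-local or $\eps$-far from $k$-local takes forward evolution time $\Theta(\eps^{-2})$ in the normalized Frobenius norm. The known lower bounds, however, already apply to testing whether the Hamiltonian is zero. We determine the cost of the unknown local part itself. In the normalized trace norm, for every $k\ge2$, the optimal evolution time is
\[
\Theta\Big(\eps^{-2+\frac{1}{\lfloor k/2\rfloor+1}}\Big),
\]
strictly between the Heisenberg and standard quantum limits. We also give the tight bound for every Schatten norm between these two.

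Behind this exponent is a general law. For any set $S$ of few-body Pauli terms, reversing an unknown Hamiltonian supported on $S$ has optimal time overhead $\Theta(R(S))$, where $R(S)$ is given by a linear program, and testing support on $S$ in trace norm takes time $\widetilde\Theta(\sqrt{R(S)}/\eps)$ for small $\eps$. Up to constants, $R(S)$ is $n^{\lfloor k/2\rfloor}$ for $k$-locality on $n$ qubits, and the Lov\'asz number of the complement graph for an interaction graph. Our lower bounds allow arbitrary ancillas, adaptivity and controlled evolution.
\end{abstract}

\section{Introduction}

A Hamiltonian property tester applies $e^{-iHt}$ for times $t\ge0$ of its choice, and must decide whether $H$ has some property or is $\eps$-far from having it. Its cost is the \emph{total evolution time}, the sum of the times used. The model is due to Bluhm, Caro and Oufkir~\cite{BCO24}, who studied properties of the form ``$H$ only contains Pauli terms from the set $S$''. The central example is $k$-locality. The central question is whether the Heisenberg scaling $1/\eps$ can be reached without running time backwards, which an experimenter usually cannot do.

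For $\norm{H}_\infty\le1$ and the normalized Frobenius norm, this question has been answered. Improving on \cite{BCO24,ADG24}, Kallaugher and Liang~\cite{KL25} gave an $O(\eps^{-2})$ locality tester based on Trotterized postselection, and showed that the cost is $\Theta(\eps^{-1})$ if reverse and controlled evolution are allowed. Escudero Guti\'errez, Lee and Zur~\cite{ELZ26} and Allen, Caro, Chen, Gur and Lowe~\cite{ACC26} then proved that $\Omega(\eps^{-2})$ is necessary in forward time. Kale and Kallaugher~\cite{KK26} have since improved the bounds for the tolerant problem.

These lower bounds are not really about locality. They compare $H=0$ with a Hamiltonian that has constant energy on an $\eps^2$ fraction of the Hilbert space and essentially vanishes elsewhere. Such a Hamiltonian barely moves a typical state, however long one waits. What separates locality testing from testing for zero is that the tester must work in the presence of an \emph{unknown local Hamiltonian}, and it was not known whether this costs anything.

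The normalized trace norm isolates that question. In this norm the instances above are only $O(\eps^2)$-far from zero. Moreover
\[
\norm{e^{-iHt}-e^{-iG t}}_2^2\le2\norm{e^{-iHt}-e^{-iGt}}_1\le 2t\norm{H-G}_1,
\]
so a local model $G$ within trace distance $\eps$ predicts the average-case dynamics up to times of order $1/\eps$, just as one within Frobenius distance $\eps$ does. For the trace norm the best known bounds were $\Omega(\eps^{-1})$ and $O(\eps^{-2})$, both from~\cite{KL25}. We show that neither is tight, and that the answer is governed by the cost of reversing time.

\subsection{Our Results}

All Schatten norms $\norm{\cdot}_p$ are normalized so that $\norm{I}_p=1$. Testers succeed with probability $2/3$, and $k$ and $p$ are constants. Our first result gives the exact exponent of locality testing.

\begin{restatable}{theorem}{locality}\label{thm:locality}
Let $k\ge2$, $p\in[1,2]$, $\ell\coloneqq\lfloor k/2\rfloor$ and $\gamma\coloneqq2-\frac1{\ell+1}$. For every $n$, one can test whether an $n$-qubit Hamiltonian with $\norm H_\infty\le1$ is $k$-local or $\eps$-far from $k$-local in the $p$-norm with forward evolution time $O(\eps^{-\max\{p,\gamma\}})$. If $\eps$ is sufficiently small and $n\ge\eps^{-2/(\ell+1)}$, every forward algorithm needs time $\Omega(\eps^{-\max\{p,\gamma\}})$.
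\end{restatable}

In trace norm the cost is therefore $\eps^{-3/2}$ for $k\in\{2,3\}$, $\eps^{-5/3}$ for $k\in\{4,5\}$, and so on. With reverse evolution it is $\eps^{-1}$ throughout~\cite{KL25}. The endpoint $p=2$ was known, and the $\Omega(\eps^{-p})$ term is a short reduction from~\cite{ELZ26,ACC26}. The upper bound for $p<2$ and the $\Omega(\eps^{-\gamma})$ lower bound are new.

The exponent comes from a parameter that is defined for any interaction structure.

\begin{definition}
A \emph{$k$-local structure} is a set $S\ne\{I\}$ of Pauli strings of weight at most $k$ that contains $I$. A distribution $\mu$ on Pauli strings \emph{decouples} $S$ if $\sum_P\mu(P)PQP=0$ for all $Q\in S\setminus\{I\}$. We let $R(S)$ be the minimum of $1/\mu(I)$ over all such $\mu$.
\end{definition}

Write $H_{\bar S}$ for the part of $H$ outside $S$. We call $H$ \emph{$\zeta$-flat} if $\norm{H_{\bar S}}_\infty\le\zeta\norm{H_{\bar S}}_2$. This holds, for example, when $H_{\bar S}$ is a single unknown Pauli term.

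\begin{restatable}{theorem}{general}\label{thm:general}
Let $S$ be a $k$-local structure on $n>k$ qubits, $R\coloneqq R(S)$, and $0<\eps\le\Lambda$. Consider testing, in forward time, whether $H$ with $\norm H_\infty\le\Lambda$ is supported on $S$ or is $\eps$-far from every Hamiltonian supported on $S$.
\begin{enumerate}[(a),nosep]
\item In trace norm, time $O\big(\frac{\sqrt R}{\eps}\log^2\frac{R\Lambda}{\eps}\big)$ suffices.
\item If $H$ is $\zeta$-flat for a constant $\zeta$, time $O(\sqrt R/\eps)$ suffices, even in Frobenius norm.
\item There are constants $C,\zeta$ depending only on $k$ such that, if $\Lambda\ge C\eps\sqrt{n|S|}$, time $\Omega(\sqrt R/\eps)$ is necessary in every $p$-norm, even for $\zeta$-flat $H$.
\end{enumerate}
\end{restatable}

The same parameter is the price of time reversal. The overhead of testing over the Heisenberg limit is thus the square root of the overhead of reversing.

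\begin{restatable}{theorem}{reversal}\label{thm:reversal}
Let $S$ be a $k$-local structure and $t\ge10$. Implementing $e^{+iHt}$ to diamond distance $1/4$, for an unknown $H$ supported on $S$ with $\norm H_\infty\le1$, requires forward evolution time $\Omega(R(S)\,t)$. Time $(R(S)-1)\,t$ suffices for any positive error, using only Pauli pulses.
\end{restatable}

\begin{restatable}{proposition}{values}\label{prop:values}
The set $S_k$ of all strings of weight at most $k$ has $R(S_k)=\Theta(n^{\lfloor k/2\rfloor})$. For a graph $\Gamma$ with at least one edge, the set $S_\Gamma$ of strings supported within a vertex or an edge has $R(S_\Gamma)=\Theta(\vartheta(\overline\Gamma))$, where $\vartheta(\overline\Gamma)$ is the Lov\'asz number of the complement of $\Gamma$.
\end{restatable}

As $\vartheta(\overline\Gamma)$ is at most the chromatic number of $\Gamma$, any bounded-degree interaction graph can be tested in trace norm in time $\widetilde O(1/\eps)$ at every system size. So can $1$-locality.

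\begin{remark}
Reversal by pulse sequences is an old idea. For pair interactions, \cite{JWB02,Leu02,WRJB02} achieve overhead $O(n)$ and prove eigenvalue lower bounds for schemes that average conjugates of $H$. Polynomial overhead for $k$-local Hamiltonians appears in~\cite{OKSM24}, and lower bounds for \emph{exact} inversion in~\cite{LJHW26}. The quantity $n^{\lfloor k/2\rfloor}$ is familiar from $k$-wise independence~\cite{ABI86,BGP12}. The new part of \cref{thm:reversal} is the matching lower bound for every $S$, at constant error, against all protocols. The authors of~\cite{ACC26} asked how the cost of reversal depends on the interaction structure and on the available controls. \Cref{thm:reversal} determines it for every set of controls that includes fast Pauli pulses.
\end{remark}

\begin{remark}
Our results concern evolution time and intolerant testing. We do not optimize gate counts or the dependence on $k$, and we do not know the right logarithmic factor in \cref{thm:general}(a).
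\end{remark}

\section{Proof Overview}

\subsection{Upper Bound}

Suppose $H=G+V$, where $G$ is supported on $S$ and $V$ is a flat perturbation of size $\eps$. The algorithm of~\cite{KL25} starts in the maximally entangled state $\ket{\sigma_I}$ and uses the Zeno effect to forbid transitions to the other Bell states indexed by $S$. Amplitude then leaks out of $\ket{\sigma_I}$ at rate $\eps$. If it added up coherently, time $1/\eps$ would suffice. But $G$ keeps acting on the amplitude that has already leaked, and scatters it in time about $1/\norm G_2$. The test therefore takes time about $\norm G_2/\eps^2$.

Twirling with a decoupling distribution $\mu$ removes $G$. However, the only part of $V$ that is sure to survive is $\mu(I)V$, which suggests time $R/\eps$. We instead twirl \emph{only the leaked part of the state}, and do so coherently. We postselect onto a subspace in which each leaked state $\ket\psi$ is encoded as $\sum_P\sqrt{\mu(P)}\,P\ket\psi\ket P$, while the initial state is $\ket{\sigma_I}\ket I$. Then $G$ acts trivially, and the leak rate is $\sqrt{\mu(I)}\,\eps$. This gives time $\sqrt R/\eps$. Protecting a signal with a code is standard in metrology~\cite{ZZPJ18}, and confinement to a subspace is also used in~\cite{WCC26}. The square root here comes from encoding the two sectors differently.

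To remove the dependence on $n$, we use the fact that a bounded $k$-local Hamiltonian is $O(m^{-1/2})$-close to one acting on $m$ qubits. We find those qubits and decouple only them. The time is then about $m^{\ell/2}/\eps+m^{-1/2}/\eps^2$, which is $\eps^{-\gamma}$ for the best $m$. Perturbations that are not flat are handled one energy scale at a time.

\subsection{Lower Bound}

We compare a random classical Hamiltonian $G$ supported on $S$ with $G+\eps V$, where $V$ is a GUE matrix. The advantage of an algorithm is controlled by a second derivative of its acceptance probability. After averaging over $V$, this derivative involves the amplitude for the queried register to start in a random basis state $\ket y$ and be found there again later.

Linear programming duality gives a positive Hamiltonian $\Theta_y$, supported on $S$, that equals $1$ at $y$ and is $O(1/R)$ on average. Shifting $G$ by $\lambda\Theta_y$ for a random $y$ goes unnoticed in time $T$ as long as $|\lambda|\ll R/T$. We take the shift to be \emph{imaginary}. Because all evolution is forward, $-i\lambda\Theta_y$ is a damping term, and it cuts off returns to $\ket y$ after time $1/\lambda\approx T/R$. The second derivative is therefore $O(T^2/R)$, rather than $O(T^2)$. This adapts spectral averaging and Mourre's differential inequality method~\cite{CH94,Mou81} from Schr\"odinger operators to query algorithms.

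\section{Preliminaries}

We write $a\lesssim b$ for $a\le Cb$. Here and below, $C$ and $c$ are positive constants depending only on $k$, $p$ and $\zeta$. Throughout, $\ell=\lfloor k/2\rfloor$.

\subsection{Quantum Information}

Let $\tau(X)\coloneqq2^{-n}\Tr X$, $\langle X,Y\rangle\coloneqq\tau(X^\dagger Y)$ and $\norm X_p\coloneqq\tau(|X|^p)^{1/p}$. These norms increase with $p$ and obey H\"older's inequality. For Hermitian $X$, let $\tau(|X|>a)$ be the fraction of eigenvalues of absolute value greater than $a$. By Weyl's inequalities,
\begin{equation}\label{eq:weyl}
\tau(|X+Y|>2a)\le\tau(|X|>a)+\tau(|Y|>a).
\end{equation}

The weight of a Pauli string $Q$ is $|Q|$. For a set $S$ of strings, $X_S$ is the part of the Pauli expansion of $X$ that lies in $S$, and $X_{\bar S}\coloneqq X-X_S$. For $S=S_k$ we write $X_{\le k}$ and $X_{>k}$. The set $S_k(J)$ consists of the strings in $S_k$ supported in $J\subseteq[n]$. We let $\dist_p(H,S)$ be the minimum of $\norm{H-G}_p$ over $G$ in the span of $S$. Real and complex spans give the same value, as one may take Hermitian parts.

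Let $\ket{\sigma_I}$ be the maximally entangled state on $2n$ qubits and $\ket{\sigma_X}\coloneqq(I\otimes X)\ket{\sigma_I}$, so that $\langle\sigma_X|\sigma_Y\rangle=\langle X,Y\rangle$. Define the sign $\chi_Q(P)$ by $PQP=\chi_Q(P)Q$. The functions $\chi_Q$ are an orthonormal basis for the uniform distribution on strings. The \emph{twirl} $\cT_\mu(X)\coloneqq\sum_P\mu(P)PXP$ is a contraction in every $p$-norm, and multiplies $Q$ by $\hat\mu(Q)\coloneqq\sum_P\mu(P)\chi_Q(P)$. Since $\hat\mu(Q)\ge2\mu(I)-1$, we always have $R(S)\ge2$.

For lower bounds, an algorithm of evolution time $T$ acts on the $n$-qubit system and a finite ancilla. It alternates arbitrary fixed gates with evolutions $e^{-it_jH\otimes\Pi}$, where $\Pi$ projects a control qubit onto $\ket1$, $t_j\ge0$ and $\sum_jt_j=T$. Up to arbitrarily small error, this captures every adaptive protocol of worst-case time at most $T$ (see \cite[Section 2.3.1]{ELZ26}). Our own algorithms use only uncontrolled evolution. When analyzing them we may therefore assume $\tau(H)=0$, at the price of doubling the bound on $\norm H_\infty$.

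\subsection{Inequalities}

A function has \emph{degree at most $k$} if it is a sum of functions of at most $k$ variables each.

\begin{fact}[Hypercontractivity {\cite{MO10}, \cite[Chapters 9 and 10]{OD14}}]\label{fact:hyper}
Let $X$ be a matrix in the span of $S_k$, or a function of degree at most $k$ of independent variables, each uniform on at most six points. Then $\norm X_q\le C_{k,q}\norm X_2$ for all $2\le q<\infty$.
\end{fact}

\begin{corollary}\label{cor:hyper}
\begin{enumerate}[(i),nosep]
\item Every $X$ as in \cref{fact:hyper} has $\norm X_2\lesssim\norm X_1$.
\item If $S\subseteq S_k$, every matrix $Y$ has $\norm{Y_S}_2\lesssim\norm Y_{4/3}$.
\item There is $\beta=\beta(k)\in(0,1)$ such that $\norm X_2\le2\norm{eX}_2$ for all $X$ in the span of $S_k$ and all projectors $e$ with $\tau(I-e)\le\beta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine \cref{fact:hyper} with $\norm X_2\le\norm X_1^{1/3}\norm X_4^{2/3}$, with $\norm{Y_S}_2^2\le\norm{Y_S}_4\norm Y_{4/3}$, and with $\norm{(I-e)X}_2\le\tau(I-e)^{1/4}\norm X_4$, respectively.
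\end{proof}

For $\sinc x\coloneqq(\sin x)/x$, Taylor's theorem for $|x|\le2$ and $|\sinc x|\le1/2$ otherwise give
\begin{equation}\label{eq:sinc}
1-\sinc x\ge\frac{x^2}{6(1+x^2)}.
\end{equation}
We will also use repeatedly that if $N$ independent runs of a test all pass with probability at least $1/4$, then a single run rejects with probability at most $2/N$.

\section{Upper Bound}

We begin with Trotterized postselection~\cite{KL25,FP08}, stated for an arbitrary subspace.

\begin{fact}\label{fact:zeno}
Let $F$ be a known isometry into the system and an ancilla, and let $A\coloneqq F^\dagger HF$. Then $e^{-iAt}$ can be applied to states encoded by $F$, to any accuracy, with evolution time $t$.
\end{fact}
\begin{proof}
Alternate evolution for time $t/N$ with the measurement $\{FF^\dagger,I-FF^\dagger\}$. The contractions $F^\dagger e^{-iHt/N}F$ and $e^{-iAt/N}$ agree to first order, so their $N$th powers differ by at most $t^2\norm H_\infty^2/N$.
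\end{proof}

We treat this simulation as exact, since its total error can be made less than $0.01$ at no cost in evolution time. Taking $F\ket\psi=\sum_P\sqrt{\mu(P)}\,P\ket\psi\ket P$ simulates $\cT_\mu(H)$.

\subsection{Encoded Postselection}

We use $2n$ qubits together with a label register, which holds a Pauli string or an extra symbol $*$. For a distribution $\mu$ and a matrix $X$, define the encoded vector
\[
\ket{\overline X}\coloneqq\sum_P\sqrt{\mu(P)}\,\ket{\sigma_{PX}}\ket P.
\]
\Cref{alg:primitive} defines two tests. In the second, $S$ is any set of strings containing $I$.

\begin{algorithm}
\caption{The tests $\Twirl(\mu,t)$ and $\Leak(S,\mu,t)$}\label{alg:primitive}
\begin{algorithmic}[1]
\State For $\Twirl$, let $\ket\phi=\ket{\overline I}$, and let $D$ be the span of all $\ket{\overline X}$.
\Statex For $\Leak$, let $\ket\phi=\ket{\sigma_I}\ket I$, and let $D$ be the span of $\ket\phi$ and all $\ket{\overline X}$ with $X_S=0$.
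\State Prepare $\ket+=(\ket\phi+\ket{\sigma_I}\ket{*})/\sqrt2$.
\State Evolve for a uniformly random time in $[0,t]$, postselecting onto $D\oplus\mathbb C\ket{\sigma_I}\ket{*}$.
\State Measure whether the state is still $\ket+$, and reject if it is not.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tests}
Let $\tau(H)=0$ and $B\coloneqq\cT_\mu(H)$, and let $e$ be the spectral projector of $B$ onto $[-1/t,1/t]$.
\begin{enumerate}[(a),nosep]
\item $\Twirl(\mu,t)$ rejects with probability at least $\tau(I-e)/24$, and never rejects if $B=0$.
\item $\Leak(S,\mu,t)$ rejects with probability $r\le t^2\norm{H_{\bar S}}_2^2$.
\item Suppose $r\le1/24$. Every matrix $W$ with $W_S=0$, $\langle W,H\rangle=\norm W_2^2$ and $\norm{BW}_2\le\norm W_2/t$ satisfies $\mu(I)t^2\norm W_2^2\le48r$. In particular, some $G$ in the complex span of $S$ satisfies
\[
\mu(I)\,t^2\norm{e(H-G)}_2^2\le48r.
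\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A$ be the compression of $H$ to $D$. The state $\ket{\sigma_I}\ket{*}$ has energy $0$ and is not coupled to $D$. At time $u$ either test therefore rejects with probability $1-|1+a|^2/4\ge(1-\re a)/2$, where $a=\bra\phi e^{-iAu}\ket\phi$. This probability is also at most $\norm{(e^{-iAu}-I)\phi}^2$. Averaging over $u$ and applying \eqref{eq:sinc},
\begin{equation}\label{eq:return}
\frac1{12}\bra\phi\frac{t^2A^2}{1+t^2A^2}\ket\phi\le\Pr[\text{reject}]\le t^2\norm{A\phi}^2.
\end{equation}
By definition, $\langle\overline X|\overline Y\rangle=\langle X,Y\rangle$ and $\bra{\overline X}H\ket{\overline Y}=\langle X,BY\rangle$. In $\Twirl$, the operator $A$ is thus left multiplication by $B$, and (a) follows from \eqref{eq:return}.

In $\Leak$, if $X_S=0$ then $\langle\overline X|\phi\rangle=0$ and $\bra{\overline X}H\ket\phi=\sqrt{\mu(I)}\langle X,H\rangle$. Also $\bra\phi H\ket\phi=0$. Hence $A\ket\phi=\sqrt{\mu(I)}\,\ket{\overline{H_{\bar S}}}$, which gives (b).

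For (c), let $w\coloneqq\norm W_2$. We have $\norm{A\overline W}^2\le\norm{BW}_2^2+\mu(I)w^4$. By Cauchy--Schwarz and \eqref{eq:return},
\[
\mu(I)t^2w^4=|\bra{\overline W}tA\ket\phi|^2\le\bra{\overline W}(1+t^2A^2)\ket{\overline W}\cdot12r\le12r\big(2w^2+\mu(I)t^2w^4\big).
\]
As $12r\le1/2$, this rearranges to the first claim. For the second, choose $G$ to minimize $\norm{e(H-G)}_2$ and put $W\coloneqq e(H-G)$. Minimality gives $\langle Q,W\rangle=\langle eQ,W\rangle=0$ for $Q\in S$. So $W_S=0$ and $\langle W,H\rangle=\langle W,H-G\rangle=\norm W_2^2$. Finally $\norm{BW}_2\le\norm{Be}_\infty\norm W_2\le\norm W_2/t$.
\end{proof}

If $\norm H_\infty\le2$, $t=1/2$ and $\mu$ is the point mass $\delta_I$, then $e=I$ and
\begin{equation}\label{eq:plain}
\tfrac1{192}\norm{H_{\bar S}}_2^2\le\Pr[\Leak(S,\delta_I,\tfrac12)\text{ rejects}]\le\tfrac14\norm{H_{\bar S}}_2^2.
\end{equation}
This case is essentially the test of~\cite{KL25}. In general, each value of $t$ yields a different approximation $G$ on a different subspace. The next lemma combines them.

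\begin{lemma}\label{lem:glue}
Let $S\subseteq S_k$, and let $e_0\le\dots\le e_L=I$ be projectors with $\tau(I-e_0)\le\beta$. Suppose $\norm{e_j(H-G_j)}_2\le d_j$, where each $G_j$ is in the complex span of $S$ and $d_0\le\dots\le d_L$. Then for $1\le p<2$,
\[
\dist_p(H,S)\le d_0+5\sum_{j<L}\tau(I-e_j)^{\frac1p-\frac12}\,d_{j+1}.
\]
\end{lemma}
\begin{proof}
We have $\norm{e_0(G_j-G_0)}_2\le2d_j$, so $\norm{G_j-G_0}_2\le4d_j$ by \cref{cor:hyper}(iii). Hence $X\coloneqq H-G_0$ has $\norm{e_jX}_2\le5d_j$. Now apply H\"older's inequality to each term of $X=e_0X+\sum_{j<L}(e_{j+1}-e_j)\,e_{j+1}X$.
\end{proof}

\subsection{Algorithm for a General Structure}

\begin{proof}[Proof of \cref{thm:general}(a) and (b)]
Let $\mu$ decouple $S$ with $\mu(I)=1/R$. For a parameter $t_0$, put
\[
L\coloneqq\lceil\log_2(2\Lambda t_0)\rceil,\qquad t_j\coloneqq2^{-j}t_0,\qquad N_j\coloneqq2^j\lceil48/\beta\rceil.
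\]
For $j=0,\dots,L$, run each of $\Twirl(\mu,t_j)$ and $\Leak(S,\mu,t_j)$ $N_j$ times, and accept if no run rejects. The evolution time is $O((L+1)t_0)$. If $H$ is supported on $S$, then $B=H_{\bar S}=0$ and we accept.

Suppose we accept with probability at least $1/4$. Let $e_j$ be the spectral projector of $B$ onto $[-1/t_j,1/t_j]$, so that $e_L=I$. By \cref{lem:tests}, $\tau(I-e_j)\le48/N_j\le2^{-j}\beta$, and there are $G_j$ with
\[
\norm{e_j(H-G_j)}_2^2\le\frac{96R}{N_jt_j^2}\le\frac{2^{j+1}R}{t_0^2}.
\]
\Cref{lem:glue} gives $\dist_1(H,S)\lesssim(L+1)\sqrt R/t_0$. This is less than $\eps$ for $t_0=C\sqrt R\log(R\Lambda/\eps)/\eps$, which proves (a).

For (b), use only $j=0$, with $N_0$ a larger constant. The matrix $X\coloneqq H-G_0$ is the orthogonal sum of $H_{\bar S}$ and a matrix in the span of $S$. Flatness and \cref{fact:hyper} give $\norm X_4\lesssim\norm X_2$. For large enough $N_0$ we get $\norm{(I-e_0)X}_2\le(48/N_0)^{1/4}\norm X_4\le\norm X_2/2$. Therefore $\norm{H_{\bar S}}_2\le\norm X_2\le2\norm{e_0X}_2\lesssim\sqrt R/t_0$, and $t_0=C\sqrt R/\eps$ suffices.
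\end{proof}

\subsection{Algorithm for Locality}

We need two more tools. The first is a distribution that decouples a set of qubits and also shrinks all remaining terms by a factor of about $\mu(I)$.

\begin{lemma}\label{lem:mu}
There is $c_0>0$ such that the following holds for all $J\subseteq[n]$ and $0<\alpha\le c_0(1+|J|)^{-\ell}$. Some distribution $\mu$ with $\mu(I)\ge\alpha$ decouples $S_k(J)$, and the map $\cN(Y)\coloneqq\alpha^{-1}\cT_\mu(Y)$ satisfies $\norm{\cN(Y)}_q\lesssim\norm Y_q$ for all traceless $Y$ and all $q\in[4/3,2]$.
\end{lemma}
\begin{proof}
Let $k'\coloneqq2\ell+1\ge k$. We first work with functions of Pauli strings on $J$. Call a function \emph{radial} if its coefficient on $\chi_Q$ depends only on $|Q|$. Radial functions are those invariant under permuting the qubits and permuting $X,Y,Z$ on each qubit, so they are closed under products. Define
\[
g\coloneqq-\alpha\sum_{|Q|\le k'}\big(1+3^{k'}(-1/3)^{|Q|}\big)\chi_Q.
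\]
The terms of weight $k'$ vanish because $k'$ is odd, so $\norm g_2\lesssim\alpha(1+|J|)^\ell\le c_0$.

Consider the map $u\mapsto\frac12\big(g-(u^2)_{\le k'}\big)$ on real radial functions of degree at most $k'$ with $\norm u_2\le\norm g_2$. By \cref{fact:hyper}, $\norm{u^2-v^2}_2\lesssim\norm{u+v}_2\norm{u-v}_2$. For small $c_0$ the map is thus a contraction of this ball into itself. Its fixed point $u$ satisfies $((1+u)^2)_{\le k'}=1+g$.

For $j\ge1$, write $\alpha\lambda_j$ for the coefficient of $(1+u)^2$ at weight $j$. We claim that $|\lambda_j|\lesssim1$. For $j\le k'$ this is read off from $g$, and for $j>2k'$ we have $\lambda_j=0$. For $k'<j\le\min\{2k',|J|\}$, Parseval's identity gives
\[
\alpha|\lambda_j|\le\norm{u^2}_2\binom{|J|}{j}^{-1/2}\lesssim\alpha(1+|J|)^\ell\,|J|^{-j/2}\lesssim\alpha.
\]

Let $\nu$ be uniform on $\{X,Y,Z\}^J$, so that $\hat\nu(Q)=(-1/3)^{|Q|}$, and let $\upsilon_J$ be uniform on all strings on $J$. Define the nonnegative measure
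\[
\mu\coloneqq\alpha\,\delta_I+\big(3^{k'}\alpha\,\nu+(1+u)^2\upsilon_J\big)\otimes\upsilon_{[n]\setminus J}.
\]
By the choice of $g$, we have $\hat\mu(I)=1$, and $\hat\mu(Q)=0$ for every other $Q\in S_{k'}(J)$. So $\mu$ is a probability distribution that decouples $S_k(J)$. For traceless $Y$,
\[
\cN(Y)=Y+3^{k'}\cT_{\nu\otimes\upsilon_{[n]\setminus J}}(Y)+\sum_{j=1}^{2k'}\lambda_jY^{(j)},
\]
where $Y^{(j)}$ is the part of $Y$ on weight-$j$ strings supported in $J$. By \cref{cor:hyper}(ii) with $2k'$ in place of $k$, $\norm{Y^{(j)}}_q\le\norm{Y^{(j)}}_2\lesssim\norm Y_q$.
\end{proof}

This already shows that, in Frobenius norm too, the evolution time need not grow with the strength of the local part. The strength only affects the step size in \cref{fact:zeno}.

\begin{corollary}
Under the promise $\norm{H_{>k}}_\infty\le\eta$, $k$-locality can be tested in Frobenius norm with evolution time $O(n^{\ell/2}/\eps+\eta/\eps^2)$, whatever the known bound on $\norm H_\infty$.
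\end{corollary}
\begin{proof}
Apply \cref{lem:mu} with $J=[n]$ and the largest allowed $\alpha$. For $W\coloneqq H_{>k}$ we have $\norm{BW}_2\le\norm B_2\norm W_\infty\le C\alpha\eta\norm W_2$. Let $t\coloneqq\min\{1/(\sqrt\alpha\,\eps),1/(C\alpha\eta)\}$. By \cref{lem:tests}, $\Leak(S_k,\mu,t)$ never rejects if $W=0$, and rejects with probability at least $\alpha t^2\eps^2/48$ if $\norm W_2\ge\eps$. Repeating it costs $O(1/(\alpha t\eps^2))$ in total.
\end{proof}

The second tool finds the qubits that matter.

\begin{lemma}\label{lem:find}
For $m$ a power of two, there is a procedure of evolution time $O(m)$ that outputs a set $J\subseteq[n]$. If $H$ is $k$-local and $\norm H_\infty\le1$, then $\E|J|\lesssim m$ and $\E\norm{H-H_{S_k(J)}}_2^2\lesssim1/m$.
\end{lemma}
\begin{proof}
A \emph{probe of length $t$} picks $b\in\{X,Y,Z\}^n$ uniformly and twirls $H$ over the group $\prod_i\{I,b_i\}$. The result is diagonal in the joint eigenbasis $\{\ket z:z\in\{\pm1\}^n\}$ of the $b_i$, with eigenvalues
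\[
f_b(z)=\sum_{Q\,:\,Q_i\in\{I,b_i\}\ \forall i}\langle Q,H\rangle\prod_{i:Q_i\ne I}z_i.
\]
The probe evolves the uniform superposition over $z$ for a uniformly random time $u\in[0,t]$. It then measures each qubit in the basis containing its initial state, and reports the qubits that have flipped. Let $D_i(b,z)$ be the sum of the terms of $f_b(z)$ that contain $z_i$. Flipping $z_i$ changes $f_b$ by $2D_i$, so qubit $i$ is reported with probability $\E_{b,z,u}\sin^2(uD_i)$.

For $j=0,\dots,\log_2m$ we run $C(j+1)$ probes of length $2^{-j}m$, and let $J$ be the set of all reported qubits. The lengths sum to $O(m)$.

Suppose $H$ is $k$-local with $\norm H_\infty\le1$. Then $\sum_i|D_i|\le2k^2$ pointwise, by the following argument from~\cite{FHKL16}. Scaling any subset of the coordinates of $z$ by $\rho$ turns $f_b(z)$ into a polynomial in $\rho$ of degree at most $k$, bounded by $1$ on $[-1,1]$. Its derivative at $1$ is the sum of $D_i$ over the subset, and is at most $k^2$ in absolute value by Markov's polynomial inequality. Apply this separately to the positive and the negative $D_i$. Since $\sin^2x\le|x|$, a probe of length $t$ reports at most $2k^2t$ qubits in expectation, and so $\E|J|\lesssim m$.

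Let $a_i^2\coloneqq\sum_{Q:Q_i\ne I}\langle Q,H\rangle^2\le1$. The function $D_i$ has degree at most $k$ in the pairs $(b_j,z_j)$, and $\E D_i^2\ge3^{-k}a_i^2$. \Cref{cor:hyper}(i) gives $\sum_ia_i\lesssim\sum_i\E|D_i|\lesssim1$. \Cref{fact:hyper} and the Paley--Zygmund inequality give $\Pr[|D_i|\ge ca_i]\ge c$. By \eqref{eq:sinc}, a probe of length at least $1/a_i$ therefore reports $i$ with constant probability. If $2^j\le ma_i<2^{j+1}$ with $j\ge0$, then for large $C$ the probes at level $j$ all miss $i$ with probability at most $2^{-j-1}$. Thus $\Pr[i\notin J]\le1/(ma_i)$ whenever $a_i>0$, and
\[
\E\norm{H-H_{S_k(J)}}_2^2\le\sum_ia_i^2\Pr[i\notin J]\le\frac1m\sum_ia_i\lesssim\frac1m.\qedhere
\]
\end{proof}

In \cref{alg:locality}, $m$ is a sufficiently large power of two and $T\coloneqq m^{\ell+1/2}$. The constants $C_1$ and $c_1$ are chosen first, and then $C_2$.

\begin{algorithm}
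\caption{Locality tester}\label{alg:locality}
\begin{algorithmic}[1]
\State Find $J$ using \cref{lem:find}. Reject if $1+|J|>C_1m$.
\State Run $\Leak(S_k(J),\delta_I,\frac12)$ $\lceil c_1m\rceil$ times.
\State Run $\Leak(S_k,\delta_I,\frac12)$ $\lceil T\rceil$ times.
\State Let $\mu$ be given by \cref{lem:mu} for $J$ and $\alpha=c_0(C_1m)^{-\ell}$.
\For{each $j\ge0$ with $E_j\coloneqq2^jC_2/\sqrt m\le1$}
\State Run $\Leak\big(S_k,\mu,\frac1{\alpha E_j}\big)$ $N_j\coloneqq48\lceil\alpha TE_j^{5/4}\rceil$ times.
\EndFor
\State Accept if no run has rejected.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in \cref{thm:locality}]
The loop costs at most $48\sum_j\big(TE_j^{1/4}+1/(\alpha E_j)\big)\lesssim T$, and the other steps cost $O(m+T)=O(T)$.

Suppose $H$ is $k$-local. Only lines 1 and 2 can reject. By \cref{lem:find}, Markov's inequality and \eqref{eq:plain}, each does so with probability at most $0.1$ if $C_1$ is large and $c_1$ is small.

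Now let $H$ be arbitrary. Fix any $J$ that passes line 1, and suppose the remaining lines accept with probability at least $1/4$. We will show that
\begin{equation}\label{eq:goal}
x\coloneqq\dist_p(H,S_k)\lesssim T^{-1/\max\{p,\gamma\}}.
\end{equation}
Choosing $m$ so that $T$ is a large constant times $\eps^{-\max\{p,\gamma\}}$ then completes the proof.

By \eqref{eq:plain}, lines 2 and 3 give
\begin{equation}\label{eq:two}
\norm{H-H_{S_k(J)}}_2\lesssim m^{-1/2},\qquad\norm{H_{>k}}_2\lesssim T^{-1/2}.
\end{equation}
This settles $p=2$. As the norms increase with $p$, we may assume $3/2\le\gamma\le p<2$.

Let $B'\coloneqq\cN(H)$, and let $L$ be the first index with $E_L>1$. For $j<L$ let $e_j$ be the spectral projector of $B'$ onto $[-E_j,E_j]$, and let $e_L\coloneqq I$. Since $\mu$ decouples $S_k(J)$, \eqref{eq:two} and \cref{lem:mu} give $\norm{B'}_2\lesssim m^{-1/2}$. So $\tau(I-e_0)\le\norm{B'}_2^2/E_0^2\le\beta$ if $C_2$ is large.

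We next bound the tails of $B'$. Put $\kappa\coloneqq1/p-1/2$. By \cref{fact:hyper}, $\norm{B'_{\le k}}_{2/\kappa}\lesssim m^{-1/2}$. By \cref{cor:hyper}(ii), $\norm{H_{>k}}_p\lesssim x$, and hence $\norm{B'_{>k}}_p=\norm{\cN(H_{>k})}_p\lesssim x$. Markov's inequality and \eqref{eq:weyl} now give
\begin{equation}\label{eq:tails}
\tau(I-e_j)^\kappa\lesssim\frac1{mE_j^2}+\Big(\frac x{E_j}\Big)^{1-p/2}.
\end{equation}

For $j<L$, \cref{lem:tests}(c) supplies $G_j$ with $\norm{e_j(H-G_j)}_2^2\le96\alpha E_j^2/N_j$. Thus
\[
\norm{e_j(H-G_j)}_2\le d_j\coloneqq C\min\big\{\sqrt\alpha\,E_j,\;E_j^{3/8}T^{-1/2}\big\}.
\]
The same holds for $j=L$ with $G_L=H_{\le k}$, by \eqref{eq:two} and $\alpha T\gtrsim1$. Also $d_j\le d_{j+1}\le2d_j$. Apply \cref{lem:glue}, pairing the two terms of \eqref{eq:tails} with the two terms of the minimum:
\[
x\lesssim\sqrt\alpha\,E_0+\sum_{j<L}\frac{\sqrt\alpha}{mE_j}+\frac{x^{1-p/2}}{\sqrt T}\sum_{j<L}E_j^{\frac p2-\frac58}\lesssim\sqrt{\frac\alpha m}+\frac{x^{1-p/2}}{\sqrt T}.
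\]
The last sum is $O(1)$ because $p\ge3/2$. Finally, $\sqrt{\alpha/m}\lesssim m^{-(\ell+1)/2}=T^{-1/\gamma}\le T^{-1/p}$. Whichever term is larger, we obtain $x\lesssim T^{-1/p}$, which is \eqref{eq:goal}.
\end{proof}

\section{Lower Bound}

\subsection{Peaks}

We label the computational basis by $x\in\{\pm1\}^n$, with $Z_i\ket x=x_i\ket x$. We write $xy$ for the entrywise product, $\one$ for the all-ones string, and $Z^a\coloneqq\prod_{i\in a}Z_i$.

\begin{definition}
A \emph{peak} is a function $\theta:\{\pm1\}^n\to[0,1]$ of degree at most $k$ with $\theta(\one)=1$. Its \emph{mass} is $\omega\coloneqq\E\theta$, and $\cA$ denotes its Fourier support. It is \emph{supported on $S$} if $Z^a\in S$ for all $a\in\cA$. We put
\[
\Theta_y\coloneqq\sum_x\theta(xy)\ket x\!\bra x=\sum_{a\in\cA}\hat\theta(a)\Big(\prod_{i\in a}y_i\Big)Z^a,\qquad\text{so that}\qquad\ket y\!\bra y\le\Theta_y\le I.
\]
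\end{definition}

Although $S$ may contain noncommuting terms, a classical peak always witnesses $R(S)$.

\begin{lemma}\label{lem:peak}
Let $S$ be a $k$-local structure. After a Clifford change of basis on each qubit, there is a peak supported on $S$ with $\omega\lesssim1/R(S)$.
\end{lemma}
\begin{proof}
The number $1/R(S)$ is the maximum of $\mu(I)$ subject to $\mu\ge0$, $\hat\mu(I)=1$, and $\hat\mu(Q)=0$ for $Q\in S\setminus\{I\}$. By linear programming duality there is a nonnegative function $\varphi=\sum_{Q\in S}c_Q\chi_Q$ with $\varphi(I)\ge1$ and $c_I=1/R(S)$. The polynomial $h(\rho)\coloneqq\sum_Qc_Q\rho^{|Q|}$ has degree at most $k$ and $h(1)\ge1$. All norms on such polynomials are equivalent, so $|h(\rho)|\gtrsim1$ for some $\rho\in[0,1/3]$.

For $b\in\{X,Y,Z\}^n$ and $z\in\{\pm1\}^n$, draw the letters $P_i$ independently with probabilities $(1+3\rho z_i\chi_{b_i}(P_i))/4$. Then
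\[
\theta_b(z)\coloneqq\E\varphi(P)=\sum_{Q\in S\,:\,Q_i\in\{I,b_i\}\ \forall i}c_Q(3\rho)^{|Q|}\prod_{i:Q_i\ne I}z_i
\]
is nonnegative and has mean $c_I$. For uniformly random $b$ we have $\E_b\theta_b(\one)=h(\rho)$. So $h(\rho)\ge0$, and some $b$ has $\max\theta_b\gtrsim1$. Rotate each $b_i$ to $Z$, translate $\theta_b$ so that its maximum is at $\one$, and divide by the maximum.
\end{proof}

A randomly placed peak has little effect on a state.

\begin{lemma}\label{lem:mix}
Let $v(y)$ be a vector of the system and ancilla whose entries have degree at most $k$ in $y$. For uniformly random $y$, $\E_y\norm{\Theta_yv(y)}^2\lesssim\omega^2\,\E_y\norm{v(y)}^2$.
\end{lemma}
\begin{proof}
By \cref{fact:hyper} and \cref{cor:hyper}(i), $\norm\theta_4\lesssim\norm\theta_1=\omega$. For the entry $v_{x,w}$ with system index $x$ and ancilla index $w$, we get $\E_y\theta(xy)^2|v_{x,w}(y)|^2\le\norm\theta_4^2\norm{v_{x,w}}_4^2\lesssim\omega^2\norm{v_{x,w}}_2^2$. Sum over $x$ and $w$.
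\end{proof}

\subsection{Hiding a Perturbation}

Fix an algorithm of evolution time $T$. Let $U(t,s)$ be its propagator, including gates, from the moment it has used evolution time $s$ to the moment it has used $t$. On $L^2$ functions from $[0,T]$ to its state space, define
\[
(\cK_y(H)v)(t)\coloneqq\int_0^t\big(I\otimes\Pi\,\bra yU(t,s)\ket y\,\Pi\big)\,v(s)\,ds.
\]
Here $\bra yU(t,s)\ket y$ is an operator on the ancilla. The definition makes sense for every complex matrix $H$, and is holomorphic in $H$. The next lemma is where we use that time runs forward.

\begin{lemma}\label{lem:damp}
For Hermitian $H$ and $\lambda>0$, the operator norm of $\cK_y(H-i\lambda\Theta_y)$ is at most $1/\lambda$.
\end{lemma}
\begin{proof}
The operator acts as the identity on the system, so it suffices to treat ancilla-valued $v$. Let $u(t)\coloneqq\int_0^tU(t,s)(\ket y\otimes\Pi v(s))\,ds$. The image of $v$ is $r(t)\coloneqq(\bra y\otimes\Pi)u(t)$. Gates preserve $\norm u$, and between gates
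\[
\dot u=\big((-iH-\lambda\Theta_y)\otimes\Pi\big)u+\ket y\otimes\Pi v.
\]
Since $\Theta_y\ge\ket y\!\bra y$, we get $\frac d{dt}\norm{u(t)}^2\le-2\lambda\norm{r(t)}^2+2\norm{r(t)}\norm{v(t)}$. Integrating from $u(0)=0$ gives $\lambda\norm r_{L^2}^2\le\norm r_{L^2}\norm v_{L^2}$.
\end{proof}

Given a peak, let $g_a$ and $g'_P$ be independent standard Gaussians, and define
\[
G\coloneqq\frac1T\sum_{a\in\cA}g_aZ^a,\qquad V\coloneqq2^{-n}\sum_Pg'_PP.
\]

\begin{lemma}\label{lem:hide}
If the algorithm accepts $H$ with probability $f(H)$, then for all $\eta>0$,
\[
|\E f(G+\eta V)-\E f(G)|\lesssim\eta^2T^2\omega.
\]
\end{lemma}
\begin{proof}
\emph{Reduction to a second derivative.} Let $\partial_P$ be the derivative with respect to $H$ in the direction $P$. The function $f$ is smooth with bounded derivatives. Gaussian integration by parts gives
\[
\frac d{ds}\E f(G+\sqrt s\,V)=\frac12\,\E\,\E_P\,\partial_P^2f(G+\sqrt s\,V),
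\]
where $P$ is a uniformly random string. Conditioning on $V$, it suffices to prove $|\E_G\E_P\partial_P^2f(G+H_0)|\lesssim T^2\omega$ for every fixed Hermitian $H_0$.

Let $\psi(t)$ be the state of the algorithm, and write $f=\langle\psi(T),M\psi(T)\rangle$ with $0\le M\le I$. At time $T$,
\[
\partial_P^2f=2\re\langle\psi,M\partial_P^2\psi\rangle+2\langle\partial_P\psi,M\partial_P\psi\rangle,\qquad0\le\langle\partial_P\psi,M\partial_P\psi\rangle\le-\re\langle\psi,\partial_P^2\psi\rangle,
\]
where the last inequality comes from differentiating $\norm\psi^2=1$ twice. So it suffices to bound $|\E_G\E_P\langle\psi,M\partial_P^2\psi\rangle|$ for every $0\le M\le I$.

Let $\phi(t)\coloneqq U(T,t)^\dagger M\psi(T)$. By Duhamel's formula,
\[
\langle\psi(T),M\partial_P^2\psi(T)\rangle=-2\iint_{s<t}\big\langle\phi(t),(P\otimes\Pi)U(t,s)(P\otimes\Pi)\psi(s)\big\rangle\,ds\,dt.
\]
Any operator $K$ on the system and ancilla satisfies $\E_PPKP=I\otimes\E_y\bra yK\ket y$. The average of the last display over $P$ is therefore $-2\,\E_y\langle\phi,\cK_y(G+H_0)\psi\rangle_{L^2}$.

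\emph{The imaginary shift.} Let $\varrho(G)\propto\exp(-T^2\norm G_2^2/2)$ be the density of $G$ on the real span of $\{Z^a:a\in\cA\}$. For $\lambda\ge0$, define
\[
\Phi_y(\lambda)\coloneqq\int\varrho(G)\,\big\langle\phi,\cK_y(G+H_0-i\lambda\Theta_y)\psi\big\rangle_{L^2}\,dG,
\]
where $\phi$ and $\psi$ are still computed with the Hermitian matrix $G+H_0$. We must show that $\E_y|\Phi_y(0)|\lesssim T^2\omega$.

Let $\partial_y$ be the derivative with respect to $G$ in the direction $\Theta_y$, which lies in the span above. By holomorphy, $\partial_\lambda\cK_y=-i\,\partial_y\cK_y$. The propagators are contractions for $\lambda\ge0$, so $\cK_y$, $\phi$, $\psi$ and their derivatives are bounded uniformly in $G$. We may thus differentiate under the integral and integrate by parts, moving every $\partial_y$ off $\cK_y$. \Cref{lem:damp} then gives $|\Phi_y^{(j)}(\lambda)|\le B_j(y)/\lambda$ for $j\in\{0,1,2\}$, where
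\[
B_j(y)\coloneqq2\sum_{j_0+j_1+j_2=j}\int|\partial_y^{j_0}\varrho|\;\norm{\partial_y^{j_1}\phi}_{L^2}\;\norm{\partial_y^{j_2}\psi}_{L^2}\,dG.
\]
Taylor's formula $\Phi_y(0)=\Phi_y(\lambda)-\lambda\Phi_y'(\lambda)+\int_0^\lambda s\,\Phi_y''(s)\,ds$ now yields
\begin{equation}\label{eq:taylor}
|\Phi_y(0)|\le B_0(y)/\lambda+B_1(y)+\lambda B_2(y).
\end{equation}

\emph{Bounding the derivatives.} We claim that $\E_yB_j(y)\lesssim T(T\omega)^j$. First, $\xi\coloneqq T^2\langle\Theta_y,G\rangle$ is a centered Gaussian of standard deviation $T\norm\theta_2\lesssim T\omega$. We have $\partial_y\varrho=-\xi\varrho$ and $\partial_y^2\varrho=(\xi^2-\E\xi^2)\varrho$. So $\partial_y^j\varrho/\varrho$ has root mean square $O((T\omega)^j)$.

Next fix $G$ and $t$. By Duhamel's formula, each of $\partial_y^j\psi(t)$ and $\partial_y^j\phi(t)$ is an integral, of total weight at most $(2T)^j$, of vectors $K_j\Theta_y\cdots K_1\Theta_yv_0$. Here $\norm{v_0}\le1$, the $K_i$ are contractions, and none of them depends on $y$. Applying \cref{lem:mix} $j\le2$ times, each such vector has root mean square norm $O(\omega^j)$ over $y$. So $\norm{\partial_y^j\psi}_{L^2}$ and $\norm{\partial_y^j\phi}_{L^2}$ have root mean square $O(\sqrt T(T\omega)^j)$.

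In each term of $B_j$ at most two factors are differentiated, and $\norm\psi_{L^2},\norm\phi_{L^2}\le\sqrt T$ always. Cauchy--Schwarz over $(G,y)$ proves the claim. Taking $\lambda=1/(T\omega)$ in \eqref{eq:taylor} gives $\E_y|\Phi_y(0)|\lesssim T^2\omega$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $S$ be a $k$-local structure on $n>k$ qubits, and let $\theta$ be a peak supported on $S$ that depends on at most $m$ coordinates, where $m\ge1$. If $\Lambda\ge C\eps\sqrt{m|\cA|\omega}$, then testing support on $S$ for $\norm H_\infty\le\Lambda$ needs time $\Omega(1/(\eps\sqrt\omega))$. This holds in every $p$-norm, and even for $O(1)$-flat $H$.
\end{corollary}
\begin{proof}
The matrix $V$ is GUE with $\E\norm V_2^2=1$, so $\E\norm V_\infty=O(1)$ \cite[Section 2.3]{Tao12}. By Jensen's inequality, $\E\norm{V_{\bar S}}_\infty\le\E\norm V_\infty$. The variable $4^n\norm{V_{\bar S}}_2^2$ is chi-squared with at least $(3/4)^{k+1}4^n$ degrees of freedom. So with probability at least $0.97$ we have $\norm V_\infty,\norm{V_{\bar S}}_\infty\lesssim1$ and $\norm{V_{\bar S}}_2\gtrsim1$. In that event $G+\eta V$ is $O(1)$-flat, and pairing with $V_{\bar S}$ shows that
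\[
\dist_p(G+\eta V,S)\ge\dist_1(G+\eta V,S)\ge\eta\,\frac{\norm{V_{\bar S}}_2^2}{\norm{V_{\bar S}}_\infty}\ge\eps
\]
for a suitable $\eta=O(\eps)$.

Let $T\coloneqq c/(\eps\sqrt\omega)$, with $c$ small enough that the bound in \cref{lem:hide} is at most $0.1$. The spectrum of $G$ consists of $2^m$ Gaussians of variance $|\cA|/T^2$. So $\norm G_\infty\lesssim\sqrt{m|\cA|}/T\lesssim\eps\sqrt{m|\cA|\omega}$ with probability at least $0.99$. Also $|\cA|\omega\ge\sum_a|\hat\theta(a)|\ge1$. For large $C$, both $G$ and $G+\eta V$ therefore have norm at most $\Lambda$ in these events. A tester of evolution time at most $T$ would have $\E f(G)\ge0.66$ and $\E f(G+\eta V)\le0.38$, a contradiction.
\end{proof}

We can now finish the proofs of both testing theorems.

\general*
\begin{proof}
Only (c) remains. Apply \cref{cor:lower} to the peak from \cref{lem:peak}, using $m|\cA|\omega\le n|S|$.
\end{proof}

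For the $\eps^{-p}$ term we use the known lower bound for certifying the zero Hamiltonian.

\begin{fact}[{\cite[Results 2 and 4]{ELZ26}, \cite[Theorem 1.2]{ACC26}}]\label{fact:zero}
Let $\delta$ be sufficiently small and $2^{n'}\ge\delta^{-2}$. Deciding whether a traceless $n'$-qubit Hamiltonian $H'$ with $\norm{H'}_\infty\le1$ is zero or has $\norm{H'}_2\ge\delta$ needs forward evolution time $\Omega(\delta^{-2})$.
\end{fact}

\locality*
\begin{proof}
Only the lower bound remains. For $m\le n$, the function
\begin{equation}\label{eq:peak}
\theta(x)\coloneqq\Big(\frac{x_1+\dots+x_m}m\Big)^{2\ell}
\end{equation}
is a peak supported on $S_k$, with $\omega\lesssim m^{-\ell}$ and $|\cA|\lesssim m^{2\ell}$. Take $m\coloneqq\lfloor c\,\eps^{-2/(\ell+1)}\rfloor$ with $c$ small. Then \cref{cor:lower} applies with $\Lambda=1$, and gives the bound $\Omega(m^{\ell/2}/\eps)=\Omega(\eps^{-\gamma})$.

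Next let $H'$ be as in \cref{fact:zero} with $n'=n-k-1$, and let $H\coloneqq H'\otimes\big(\frac{I+Z}2\big)^{\otimes(k+1)}$. By \cref{fact:zeno}, controlled evolution under $H$ can be simulated with the same evolution time under $H'$: use the isometry that performs the uniform twirl on the branches where $H'$ should be off, and no twirl on the others. Consider the map that multiplies by $Z^{\otimes(k+1)}$ on the last $k+1$ qubits and takes their normalized partial trace. It is a contraction in the $p$-norm, kills every $k$-local matrix, and sends $H$ to $2^{-k-1}H'$. Hence
\[
\dist_p(H,S_k)\ge2^{-k-1}\norm{H'}_p\ge2^{-k-1}\norm{H'}_2^{2/p}.
\]
\Cref{fact:zero} with $\delta=(2^{k+1}\eps)^{p/2}$ gives the bound $\Omega(\eps^{-p})$.
\end{proof}

\appendix
\section{Optimal Time Reversal}

The upper bound below is the refocusing construction of~\cite{Leu02,WRJB02}. The lower bound again moves a peak into the complex plane. We normalize diamond distance to have maximum value $2$.

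\reversal*
\begin{proof}
Write $R=R(S)$, and let $\mu$ decouple $S$ with $\mu(I)=1/R$. Then $\sum_{P\ne I}R\mu(P)\,PHP=-H$ up to a multiple of the identity. The weights sum to $R-1$, so the Trotter formula gives the upper bound.

For the lower bound, take a protocol of evolution time $T$. Let $W(H)$ be the isometry it implements before the ancilla is discarded, and let $\theta$ be the peak from \cref{lem:peak}. For real $|\lambda|\le1$, run the protocol with $H=\lambda\Theta_y$ on the operator $\ket y\!\bra\one$. The $(y,\one)$ entry of the output satisfies
\begin{equation}\label{eq:entry}
\Big|\bra\one W(\lambda\Theta_y)^\dagger\,\big(\ket\one\!\bra y\otimes I\big)\,W(\lambda\Theta_y)\ket y-e^{i\lambda t(1-\theta(y))}\Big|\le\frac14.
\end{equation}
Let $\psi_0(s)$ be the state of the protocol on input $\ket\one$ when $H=0$. By the hybrid argument~\cite{BBBV97} and \cref{lem:mix},
\[
\E_y\norm{(W(\lambda\Theta_y)-W(0))\ket\one}\le|\lambda|\int_0^T\E_y\norm{\Theta_y\psi_0(s)}\,ds\lesssim|\lambda|T\omega.
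\]
Together with \eqref{eq:entry}, this shows that the entire function
\[
h(\lambda)\coloneqq e^{-i\lambda t}\,\E_y\bra\one W(0)^\dagger\,\big(\ket\one\!\bra y\otimes I\big)\,W(\lambda\Theta_y)\ket y
\]
satisfies $|h(\lambda)-1|\le\frac14+C|\lambda|(T+t)\omega$ for real $|\lambda|\le1$.

Since $\Theta_y\ge0$ and all evolution is forward, $W(\lambda\Theta_y)$ is a contraction when $\operatorname{Im}\lambda\le0$. Hence $|h(\lambda)|\le e^{t\operatorname{Im}\lambda}$ there. By the Poisson formula for the lower half-plane, $h(-i/t)$ is the mean of $h$ under the centered Cauchy distribution of scale $1/t$. That distribution puts mass less than $0.07$ outside $[-10/t,10/t]\subseteq[-1,1]$. Therefore
\[
1-e^{-1}\le|h(-i/t)-1|\le\frac14+0.14+\frac{10C(T+t)\omega}t,
\]
and so $T+t\gtrsim t/\omega\gtrsim Rt$.

It remains to show that $T\gtrsim t$. Take $Q\in S\setminus\{I\}$ and compare $H=0$ with $H=\frac\pi{2t}Q$. The target channels are at diamond distance $2$, while the implemented ones are at distance at most $\pi T/t$. Hence $\pi T/t\ge3/2$.
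\end{proof}

Finally, we evaluate $R$ in the two main examples.

\values*
\begin{proof}
If $\Theta\ge0$ is nonzero and supported on $S$, and $\mu$ decouples $S$, then $\tau(\Theta)I=\cT_\mu(\Theta)\ge\mu(I)\Theta$. This gives the eigenvalue bound of~\cite{JWB02,WRJB02},
\begin{equation}\label{eq:eig}
R(S)\ge\norm\Theta_\infty/\tau(\Theta).
\end{equation}
For $S_k$, the peak \eqref{eq:peak} with $m=n$ gives $R\gtrsim n^\ell$, and \cref{lem:mu} with $J=[n]$ gives $R\lesssim n^\ell$.

For $S_\Gamma$, write $\vartheta=\vartheta(\overline\Gamma)\ge2$. We use two standard descriptions of this number~\cite{Lov79,KMS98}. First, there is a real positive semidefinite matrix $M$ with $\Tr M=1$, with $M_{ij}=0$ for distinct nonadjacent $i,j$, and with $\sum_{i,j}M_{ij}=\vartheta$. Taking $\Theta=\sum_{i,j}M_{ij}Z_iZ_j$ in \eqref{eq:eig} gives $R\ge\vartheta$.

Second, there are unit vectors $v_i$ with $\langle v_i,v_j\rangle=-1/(\vartheta-1)$ on every edge. Rounding them with a random hyperplane gives signs $z_i$ with $\E z_iz_j=-\rho$ on every edge, where $\rho=\frac2\pi\arcsin\frac1{\vartheta-1}\gtrsim1/\vartheta$. Let $\theta$ be the peak from \cref{lem:peak}. Its even part $\frac12(\theta(z)+\theta(-z))=\omega+\sum_{ij\in\Gamma}c_{ij}z_iz_j$ is nonnegative, and is at least $1/2$ at $\one$. Averaging it over the rounding gives $\rho\sum c_{ij}\le\omega$. Thus $1/2\le\omega(1+1/\rho)\lesssim\vartheta/R$.
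\end{proof}

\end{document}
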